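# Irremovable Redundancy in Dictionary-Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a redundant tight frame be replaced by a smaller dictionary in which every signal is essentially as analysis-sparse? Two obstructions are established, both valid for replacements with completely arbitrary atoms. First, there are tight frames of $\mathbb C^n$ with at most $2n$ atoms for which every basis, however conditioned, inflates the $\ell_1$-norm of some analysis expansion by a power of $n$. Second, there are tight frames that cannot be replaced by a tight frame with one percent fewer atoms without such an inflation. Combined with sparsification arguments, these results show that a bounded loss requires a number of excess atoms proportional to $n$, and that the optimal size of a replacement with frame bounds $1$ and $1+\delta$ is of order $n/\delta^2$.

*Key words and phrases:* compressive sensing, analysis sparsity, tight frames, redundancy, sparse matrix factorization, sparse random matrices.

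*AMS classification:* 42C15, 46B07, 60B20, 94A12.

## 1 Introduction

Let $D\in\mathbb C^{n\times N}$ be a tight frame, meaning that $DD^*=I$. Its columns are called atoms. A signal $f\in\mathbb C^n$ can be reconstructed from $m\ge Cs\ln(eN/s)$ subgaussian measurements $y=Af+e$ with the accuracy

$$\|f-f^\flat\|_2\le C\,\frac{\sigma_s(D^*f)_1}{\sqrt s}+C\,\|e\|_2, \tag{1}$$

where $\sigma_s(\cdot)_1$ is the $\ell_1$-distance to the $s$-sparse vectors. This is due to Candès, Eldar, Needell, and Randall [5] for $\ell_1$-minimization, and to Foucart [7] for thresholding-based algorithms. Foucart also shows that tightness can be dropped if the measurements are adjusted, and he observes that redundancy makes exact analysis sparsity very restrictive.

This raises the question of whether the redundancy of $D$ is ever needed. If a well-conditioned basis $U$ made $U^*f$ as compressible as $D^*f$ for all $f$, then (1) would follow from classical compressive sensing in that basis. Such replacements do occur: Wilson bases play this role for suitable tight Gabor frames [6]. We measure the price of replacing $D$ by $U\in\mathbb C^{n\times M}$ through the loss

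$$\Lambda(U,D):=\sup_{f\ne0}\frac{\|U^*f\|_1}{\|D^*f\|_1},\qquad\text{under the normalization }UU^*\succeq I .$$

The atoms of $U$ may depend on $D$ in any way.

Earlier work on reducing redundancy mostly concerns subframes. Batson, Spielman, and Srivastava [2] extract well-conditioned weighted subframes of linear size, see also [1, 4, 14]. Reis and Rothvoss [16] recently obtained the analogous result for the $\ell_1$-norm. The usefulness of redundancy in (1) is discussed empirically in [10]. The related impossibility results that we know of restrict the replacement, either to a subframe [17, 20] or to a sparse recombination of atoms drawn independently of $D$ [8, 13]. They do not bound $\Lambda$. For instance, a random tight frame with $2n$ atoms has $\|D^*f\|_1\asymp\sqrt n\,\|f\|_2$ for all $f$, so any orthonormal basis replaces it with bounded loss. Our aim is to prove lower bounds against all replacements. Here is a summary of the outcome.

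**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds for all large $n$.*

*(a) Let $n^{-1/600}\le\delta\le1$ and $2\le K\le n^{1/300}$. Let $M$ be the least integer such that every tight frame $D$ of $\mathbb C^n$ admits $U\in\mathbb C^{n\times M}$ with $I\preceq UU^*\preceq(1+\delta)I$ and $\Lambda(U,D)\le K$. Then*

$$c\,\frac n{\delta^2}\le M\le C\,\frac n{\delta^2}.$$

*(b) Let $0\le r\le n$, with the convention $n/0=\infty$. As $D$ ranges over the tight frames of $\mathbb C^n$ and $U$ over the matrices in $\mathbb C^{n\times(n+r)}$ with $UU^*\succeq I$,*

$$c\,\min\Big\{\Big(\frac nr\Big)^{1/8},\,n^{1/80}\Big\}\le\sup_D\,\inf_U\,\Lambda(U,D)\le C\,\frac nr .$$

Thus redundancy $1+\varepsilon$ can always be reached with bounded loss, whereas redundancy $1+o(1)$ cannot. If exact tightness is required, no bounded redundancy is enough. The numerical exponents have not been optimized, and the exact power of $n/r$ in (b) remains undetermined.

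The lower bounds are the contribution of this note. The one in (b) is proved in Section 2 and the one in (a) in Section 3. As in the solution of the finite-dimensional basis problem [18], a random object is played against a finite family of competitors. The upper bounds follow from known sparsification tools and are derived in Section 4.

Below, $c$ and $C$ denote positive constants whose values may change. We write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $\|X\|_{1\to1}$ for the largest $\ell_1$-norm of a column. The sum and the maximum of the moduli of the entries are $|X|_1$ and $|X|_\infty$.

## 2 Replacement by Bases

All our examples arise in the same way. A matrix $T\in\mathbb C^{N\times n}$ with $N\ge n$ has a polar decomposition $T=D^*\Gamma^{1/2}$, where $\Gamma:=T^*T$ and $DD^*=I$. We call $D$ the tight frame associated with $T$. Given a replacement $U$, we set

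$$f_j:=\Gamma^{1/2}e_j,\quad V:=U^*\Gamma^{1/2},\qquad\text{so that}\qquad D^*f_j=Te_j,\quad U^*f_j=Ve_j,\quad V^*V\succeq\Gamma. \tag{2}$$

The task is to show that, if $V$ has few rows, then one of its columns has a large $\ell_1$-norm.

An explicit example already rules out orthonormal bases. Let $k$ be an odd prime and $n=k^2$. Consider the chirp matrix $Y\in\mathbb C^{k\times n}$ with entries $k^{-1}\exp(2\pi\mathrm i(ax^2+bx)/k)$, indexed by $x\in\mathbb Z_k$ and $(a,b)\in\mathbb Z_k^2$. Its rows are orthonormal and its columns have $\ell_1$-norm one. The projection $P:=Y^*Y$ has diagonal entries $1/k$, and the evaluation of Gauss sums bounds its other entries by $k^{-3/2}$. Hence

$$|\operatorname{tr}(HP)-\operatorname{tr}(H)/k|\le k^{-3/2}|H|_1\qquad\text{for all }H\in\mathbb C^{n\times n}. \tag{3}$$

Let $D$ be associated with $T=\begin{bmatrix}I\\Y\end{bmatrix}$, let $U$ be unitary, and put $q:=\|V\|_{1\to1}$. Then $1\le q\le2\Lambda(U,D)$. Since $V$ is square and $V^*V=I+P$, we have $V(I-P/2)V^*=I$. At least $n/2$ rows of $V$ have $\ell_1$-norm at most $2q$. If $V_1$ is the submatrix they form, then

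$$G:=V_1V_1^*-I=\tfrac12V_1PV_1^*$$

satisfies $0\preceq G\preceq I$, $\operatorname{rank}G\le k$, and $\|G\|_{1\to1}\le3q^2$. Applying (3) to $V_1^*V_1$ and to $V_1^*GV_1$ gives

$$2\operatorname{tr}G\ge k/2-2q^2\sqrt k,\qquad 2\operatorname{tr}G^2\le2+6q^4\sqrt k .$$

If $q^4\le\sqrt k/300$, these inequalities contradict $(\operatorname{tr}G)^2\le k\operatorname{tr}G^2$. So this tight frame, which has only $n+\sqrt n$ atoms, satisfies $\Lambda(U,D)\ge c\,n^{1/16}$ for every orthonormal basis $U$.

The identity used above is unavailable when $U$ is ill-conditioned or has a few extra atoms. In that case we replace the chirps by a matrix that is nearly uncorrelated with a very large family of subspaces.

**Lemma 2.** *Let $b,d,L$ be positive integers with $d\le L$, let $n\ge\max\{2L,(dL)^4\}$, and put $k:=d\lfloor n/(2L)\rfloor$. For any family $\mathcal Q$ of at most $n^{2bn}$ orthogonal projections on $\mathbb C^n$, there is $Z\in\{0,1\}^{k\times n}$ such that*

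*(i) each row has $L$ ones, each column has at most $d$ ones, and the off-diagonal entries of $Z^*Z$ are at most $2$;*

*(ii) $\|ZQ\|_F^2\le2d\operatorname{tr}Q+25bn$ for all $Q\in\mathcal Q$.*

*Proof.* Draw $d$ independent uniform permutations of $\{1,\dots,n\}$. Cut the first $L\lfloor n/(2L)\rfloor$ values of each into consecutive blocks of length $L$, and let the rows of $Z$ be the indicators of these blocks. Two given indices share a block of a given permutation with probability at most $L/n$. So (i) fails with probability at most $\binom n2\binom d3(L/n)^3\le1/12$.

Fix $Q\in\mathcal Q$ and call $j\ne j'$ adjacent if $|Q_{jj'}|>1/(dL)$. The rows of $Q$ have norm at most one, so each index has at most $(dL)^2$ neighbors. Reveal the $kL\le dn/2$ values one at a time, and call a value bad if it is adjacent to an earlier value of its block. Given the past, this happens with probability at most $p:=2L(dL)^2/n$. With $u:=12bn$, the probability of at least $u$ bad values is at most

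$$\binom{kL}{u}p^u\le\Big(\frac{e(dL)^3}{12n}\Big)^u\le n^{-3bn}.$$

Some realization therefore satisfies (i) and has fewer than $u$ bad values for every $Q\in\mathcal Q$.

Split the indicator $z$ of a block as $z'+z''$, where $z''$ indicates the bad values. The indices in the support of $z'$ are pairwise nonadjacent, so

$$\|Qz\|_2^2\le2\|Qz'\|_2^2+2\|z''\|_2^2\le2\sum_jz_jQ_{jj}+\frac{2L}d+2\|z''\|_2^2 .$$

Summing over the blocks gives $\|ZQ\|_F^2\le2d\operatorname{tr}Q+n+24bn$. □

The main result of this section requires no upper frame bound on the replacement.

**Theorem 3.** *For all $n\ge1$ and $r\ge0$, there is a real tight frame $D$ of $\mathbb C^n$ with at most $2n$ atoms such that every $U\in\mathbb C^{n\times(n+r)}$ with $UU^*\succeq I$ satisfies*

$$\Lambda(U,D)\ge c\,\min\{(n/r)^{1/8},\,n^{1/80}\}.$$

*Here $c>0$ is universal, and the bound is witnessed by a real signal with $\|D^*f\|_1\le2\|f\|_2$.*

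*Proof.* Put $a:=10^8$ and $q:=\lfloor c_1\min\{(n/r)^{1/8},n^{1/80}\}\rfloor$, with $c_1>0$ a small universal constant. If $q=0$, take $D=I$ and note that $\|U^*e_1\|_1\ge1$. Otherwise, set

$$b:=aq^4,\qquad d:=a^2q^6,\qquad L:=ad^2q^2,\qquad k:=d\lfloor n/(2L)\rfloor .$$

For $c_1$ small enough, we have $(dL)^4=a^{28}q^{80}\le n$ and

$$24r\le\frac n{4a^3q^8}=\frac{dn}{4L}\le k\le\frac n2 . \tag{4}$$

Let $\mathcal A\subset\mathbb C^{n+r}$ consist of $0$ and the vectors $\pm2qe_l$ and $\pm2\mathrm iqe_l$. Let $\mathcal V$ be the set of $(n+r)\times n$ matrices whose columns are averages of $b$ elements of $\mathcal A$. It has at most $(8n+1)^{bn}\le n^{2bn}$ members. To each $\widetilde V\in\mathcal V$, attach the spectral projection of $\widetilde V^*\widetilde V$ for the interval $[0,1/4]$. Lemma 2, applied to these projections, provides a matrix $Z$. Let $D$ be associated with $T=\begin{bmatrix}I\\Z/d\end{bmatrix}$.

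Since $1\le\|f_j\|_2\le\|D^*f_j\|_1\le2$, it suffices to show that $\|V\|_{1\to1}>q$. Suppose instead that

$$\|V\|_{1\to1}\le q,\qquad\text{while}\qquad V^*V\succeq I+Z^*Z/d^2\ \text{ by (2)}. \tag{5}$$

Obtain $V_1$ from $V$ by setting to zero the rows of $\ell_1$-norm larger than $aq^3$. At most $n/(aq^2)$ rows are affected. We shall show that the kernel of $V_1$ is more correlated with the rows of $Z$ than Lemma 2 permits.

*Step 1: vectors in the kernel of $V_1$.* By (i), we have $\operatorname{tr}(Z^*Z)=kL$ and $\|Z^*Z\|_F^2\le dkL+2kL^2\le3kL^2$. As $Z^*Z$ has rank at most $k$, its eigenvalues that are at least $L/2$ add up to at least $kL/2$. By the Cauchy–Schwarz inequality, there are at least $k/12$ of them.

In the span of the corresponding eigenvectors, consider the subspace of vectors $z$ with $V_1z\in\operatorname{ran}V$. Let $P$ be the orthogonal projection onto it. Since $V$ is injective, its range has codimension $r$, and (4) gives

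$$k/24\le\operatorname{tr}P\le k,\qquad P\preceq(2/L)Z^*Z. \tag{6}$$

There is a matrix $R$ with $VR=V_1P$. Setting the same rows as before to zero yields $V_1R=V_1P$. Thus $W:=P-R$ satisfies $V_1W=0$.

Next, $|V_1^*V_1|_1$ is at most the sum of the squared $\ell_1$-norms of the rows of $V_1$, hence at most $aq^4n$. Using (i) again,

$$\|V_1Z^*\|_F^2\le d\|V_1\|_F^2+2|V_1^*V_1|_1\le dq^2n+2aq^4n\le2dq^2n .$$

It follows from (4), (5), and (6) that

$$\|R\|_F^2+\|ZR\|_F^2/d^2\le\|V_1P\|_F^2\le(2/L)\|V_1Z^*\|_F^2\le16q^2k .$$

In particular,

$$\|W\|_F\le5q\sqrt k,\qquad\|PR\|_F^2\le(2/L)\|ZR\|_F^2\le32k/a. \tag{7}$$

*Step 2: discretization.* We use Maurey's empirical method [15]. Each column of $V_1$ is a convex combination of elements of $\mathcal A$. Replace it by the average of $b$ independent samples from this combination, independently across columns. The resulting $\widetilde V\in\mathcal V$ satisfies

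$$\mathbb E\|(\widetilde V-V_1)H\|_F^2\le\frac{4q^2}b\|H\|_F^2=\frac4{aq^2}\|H\|_F^2$$

for every fixed $H$. Markov's inequality with $H=I$ and $H=W$ gives a realization such that

$$\|\widetilde V-V_1\|_F^2\le\frac{12n}{aq^2},\qquad\|\widetilde VW\|_F^2\le\frac{300k}a. \tag{8}$$

Let $Q$ be the projection attached to $\widetilde V$. Then

$$\|(I-Q)W\|_F^2\le4\|\widetilde VW\|_F^2\le1200k/a. \tag{9}$$

Any $x\in\operatorname{ran}Q\cap\ker(V-V_1)$ satisfies $\|V_1x\|_2\ge\|x\|_2$ and $\|\widetilde Vx\|_2\le\|x\|_2/2$. By (8), this intersection has dimension at most $48n/(aq^2)$. Hence $\operatorname{tr}Q\le49n/(aq^2)$. Since $b=d/(aq^2)$, property (ii) together with (4) and (6) yields

$$\|PQ\|_F^2\le\frac2L\|ZQ\|_F^2\le\frac2L\cdot\frac{123\,dn}{aq^2}\le\frac{984k}{aq^2}. \tag{10}$$

*Step 3: conclusion.* From $P=W+R$ and the estimates (7), (9), and (10), we obtain

$$\begin{aligned}\frac k{24}\le\operatorname{tr}P&=\operatorname{tr}(PQW)+\operatorname{tr}(P(I-Q)W)+\operatorname{tr}(PR)\\&\le\|PQ\|_F\|W\|_F+\sqrt k\,\|(I-Q)W\|_F+\sqrt k\,\|PR\|_F\le\frac{200k}{\sqrt a}=\frac k{50}.\end{aligned}$$

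This is a contradiction. □

**Remark.** In $\mathbb R^n$, the map $f\mapsto\|D^*f\|_1$ is the support function of $D[-1,1]^N$. The case $r=0$ therefore gives an $n$-dimensional orthogonal projection of $[-1,1]^N$ that contains no $n$-dimensional cube of side larger than $Cn^{-1/80}$.

## 3 Replacement by Tight Frames

We now allow many more atoms, but require the replacement to be nearly tight. Discretizing $V$ no longer works, because the permitted loss leaves $V$ enough room to encode all the randomness of $T$. We shall discretize only the large entries of $TV^*$, which carry far less information.

Fix $\varepsilon\in(0,1/2]$. In this section, constants may depend on $\varepsilon$, and $n$ is large in terms of $\varepsilon$. Given $1\le\rho\le n^{1/300}$, set $d:=\lceil n^{1/31}\rceil$, choose a multiple $N$ of $d$ in $[2\rho n,3\rho n]$, and put

$$M:=\lfloor(1-\varepsilon)N\rfloor,\quad\theta:=1-\frac MN,\quad\gamma:=\frac nN,\quad\delta:=\frac{\sqrt{\varepsilon\gamma}}{10},\quad\eta:=d^{-1/9},\quad\lambda:=\ln n .$$

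Then $\theta\ge\varepsilon$, $n^{1/300}\le1/\eta$, and $\lambda^2\eta=o(\gamma)$ uniformly in $\rho$.

We use the random matrix $T\in\mathbb R^{N\times n}$ of Kane and Nelson [9]. The rows are divided into $d$ groups of equal size. In each group, each column has one nonzero entry $\pm d^{-1/2}$, with uniformly random position and sign. These $nd$ choices are independent.

With $\Gamma=T^*T$ and $\Pi$ an orthogonal projection on $\mathbb C^N$ of rank $N-M$, define

$$W:=\theta^{-1}T^*\Pi T-I,\qquad\Phi_\Pi(T):=\operatorname{tr}(\Gamma W)-\delta\|\Gamma\|_F\|W\|_F .$$

The candidates for $V^*$ will belong to

$$\mathcal X:=\{X\in\mathbb C^{n\times M}:\ \|X\|\le2\lambda,\ \ \|X\|_F^2\le2n,\ \ |X|_1\le n\sqrt d/\eta\}.$$

**Lemma 4.** *For each fixed $\Pi$, the following hold simultaneously with probability at least $1/n$:*

*(i) $\|T\|\le\lambda$;*

*(ii) $\Phi_\Pi(T)\ge\gamma n/4$;*

*(iii) for every $X\in\mathcal X$, one can write $TX=B+Y+E$ with $\|E\|_F\le\eta\sqrt n$ and*

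$$|B|_1\le4n/\eta,\qquad|Y|_\infty\le\eta^3,\qquad\|\Pi Y\|_F^2\le(\theta+2\eta)\|X\|_F^2. \tag{11}$$

*Proof.* The matrix $T$ is a sum of independent centered matrices of norm $d^{-1/2}$, with $\mathbb ET^*T=I$ and $\mathbb ETT^*=\gamma I$. The matrix Bernstein inequality [19, Theorem 1.6] gives

$$\mathbb P(\|T\|>\lambda)\le(N+n)\exp\Big(-\frac{\lambda^2/2}{1+\lambda/(3\sqrt d)}\Big)\le n^{-3}.$$

For (ii), write $W=T^*JT+(\Gamma-I)$ with $J:=\Pi/\theta-I$. Note that $\operatorname{tr}J=0$, $\|J\|_F^2\le N/\varepsilon$, and $|J_{ii}|\le1/\varepsilon$. The law of $T$ is invariant under sign changes of the rows and under a transitive group of row permutations. So $\mathbb E(TT^*)^2$ is a multiple of the identity, and $\mathbb E\operatorname{tr}(\Gamma T^*JT)=0$. The columns $t_j$ of $T$ are independent unit vectors with $\mathbb Et_jt_j^*=I/N$. Consequently,

$$\mathbb E\operatorname{tr}(\Gamma W)=\mathbb E\|\Gamma-I\|_F^2=\gamma(n-1),\qquad\mathbb E\|\Gamma\|_F^2\le2n .$$

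For $j\ne j'$, we have $\mathbb E|t_j^*Jt_{j'}|^2=\|J\|_F^2/N^2\le1/(\varepsilon N)$. In $t_j^*Jt_j$, the diagonal of $J$ contributes a centered average of $d$ independent variables bounded by $1/\varepsilon$. The off-diagonal contribution is orthogonal to it and has second moment at most $2\|J\|_F^2/N^2$. Hence

$$\mathbb E\|T^*JT\|_F^2\le\frac{\gamma n}\varepsilon+\frac n{\varepsilon^2d}+\frac2\varepsilon,\qquad\text{and so}\qquad\mathbb E\|W\|_F^2\le\frac{8\gamma n}\varepsilon .$$

The Cauchy–Schwarz inequality now gives $\mathbb E\Phi_\Pi(T)\ge\gamma(n-1)-2\gamma n/5\ge\gamma n/2$. On the other hand, $\Phi_\Pi(T)\le n\|T\|^2/\varepsilon$. This is at most $n\lambda^2/\varepsilon$ when (i) holds, and at most $n^2/\varepsilon$ always. Therefore (ii) has probability at least $\varepsilon\gamma/(5\lambda^2)$.

It remains to show that (i) implies (iii) outside an event of probability $O(1/n)$. We adapt the collision argument used for expander matrices in [3]. By Hoeffding's inequality, outside an event of probability $ne^{-2d\eta^2}$,

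$$\sum_i\Pi_{ii}T_{ij}^2\le\theta+\eta\qquad\text{for all }j. \tag{12}$$

Call two rows $i,i'$ adjacent if $i=i'$ or $|\Pi_{ii'}|>d^{-4}$. Each row is adjacent to at most $2d^8$ rows. Given an ordered list of $k\le d^2$ distinct columns, reveal their nonzero entries column by column and group by group. Call an entry bad if its row is adjacent to the row of an earlier entry. Given the past, this has probability at most $d^3\cdot2d^8\cdot d/N$. So the list has at least $4k$ bad entries with probability at most $(2d^{15}/n)^{4k}\le n^{-2k}$. A union bound shows that, outside an event of probability $2/n$,

$$\text{every list of }k\le d^2\text{ distinct columns has at most }4k\text{ bad entries.} \tag{13}$$

Assume (i), (12), and (13). Let $x$ be a column of $X\in\mathcal X$. List the indices of its $d^2$ largest entries by decreasing modulus, and let $x'$ be the restriction of $x$ to them. Write $Tx'=b+y$, where $b$ collects the contributions of the bad entries of $T$ for this list. Applying (13) to all initial segments of the list and summing by parts, we get $\|b\|_1\le4\|x\|_1/\sqrt d$.

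The remaining entries, at most $d^3$ in number, lie in pairwise nonadjacent rows. Hence $\|y\|_2\le\|x\|_2$ and $\|y\|_\infty\le2\lambda/\sqrt d\le\eta^3$. By (12),

$$\|\Pi y\|_2^2\le\sum_i\Pi_{ii}|y_i|^2+d^{-4}\|y\|_1^2\le(\theta+\eta+1/d)\|x\|_2^2 .$$

The vectors $b$ and $y$ thus form matrices $B$ and $Y$ satisfying (11). Finally,

$$\|x-x'\|_2^2\le\|x-x'\|_\infty\|x\|_1\le\|x\|_2\|x\|_1/d .$$

So the matrix $E$ with columns $T(x-x')$ satisfies $\|E\|_F^2\le2\lambda^3n/(\eta\sqrt d)\le\eta^2n$. □

The probability in Lemma 4 is small. Concentration of measure will nevertheless let us use the lemma for a projection chosen after $T$ and $U$ are known.

**Theorem 5.** *Let $\varepsilon\in(0,1/2]$, $n\ge n_0(\varepsilon)$, and $1\le\rho\le n^{1/300}$. There is a real tight frame $D$ of $\mathbb C^n$ with $N\in[2\rho n,3\rho n]$ atoms that has the following property. If $U$ has at most $(1-\varepsilon)N$ atoms and*

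$$I\preceq UU^*\preceq\Big(1+\frac1{10}\sqrt{\frac{\varepsilon n}N}\,\Big)I,$$

*then there is a unit signal $f$ such that, with $d=\lceil n^{1/31}\rceil$,*

$$D^*f\text{ is }d\text{-sparse},\qquad\|D^*f\|_1=\sqrt d,\qquad\|U^*f\|_1>n^{1/300}\sqrt d .$$

*Proof. Step 1: choice of the frame.* Let $\mathcal B$ be the set of $N\times M$ matrices $B$ with entries in $\eta^3(\mathbb Z+\mathrm i\mathbb Z)$ and $|B|_1\le4n/\eta$. Each is a sum of at most $6n\eta^{-4}$ matrices having a single nonzero entry, equal to $\pm\eta^3$ or $\pm\mathrm i\eta^3$. Hence $\operatorname{card}\mathcal B\le\exp(Cn\lambda\eta^{-4})$. Every $B\in\mathcal B$ has rank at most $M$, so we may fix an orthogonal projection $\Pi_B$ of rank $N-M$ with $\Pi_BB=0$. Let $\mathcal P$ be the family of these projections.

We use a standard consequence of the bounded differences inequality [12]. In a product of $\nu$ finite probability spaces with the Hamming distance, every nonempty set $\mathcal G$ satisfies

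$$\mathbb P(\mathcal G)\,\mathbb P(\operatorname{dist}(\cdot,\mathcal G)\ge u)\le e^{-u^2/\nu}\qquad\text{for all }u\ge0.$$

Take $\nu=nd$ and $u=nd\eta^2/4$, and let $\mathcal G_\Pi$ be the event in Lemma 4. Changing at most $u$ of the choices moves $T$ by at most $\sqrt{4u/d}=\eta\sqrt n$ in Frobenius norm. So $T$ lies within this distance of $\mathcal G_\Pi$, except with probability at most $n\exp(-n\eta^{-5}/16)$.

Since $\lambda\eta\to0$, a union bound provides a realization $T$ with $\|T\|\le\lambda$ such that each $\Pi\in\mathcal P$ admits $T_\Pi\in\mathcal G_\Pi$ with $\|T-T_\Pi\|_F\le\eta\sqrt n$. We fix this $T$ and let $D$ be the associated tight frame.

For both $T$ and $T_\Pi$, the matrices $\Gamma$ and $W$ have Frobenius norm at most $C\lambda\sqrt n$. Passing from $T_\Pi$ to $T$ changes them by at most $C\lambda\eta\sqrt n$. Therefore

$$\Phi_\Pi(T)\ge\gamma n/4-C\lambda^2\eta n\ge\gamma n/5\qquad\text{for all }\Pi\in\mathcal P. \tag{14}$$

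Absorbing $(T-T_\Pi)X$ into $E$, we also have, for all $\Pi\in\mathcal P$ and $X\in\mathcal X$, a decomposition

$$TX=B+Y+E\qquad\text{satisfying (11) and }\|E\|_F\le3\lambda\eta\sqrt n. \tag{15}$$

*Step 2: choice of the projection.* Let $U$ be as in the statement, padded with zero atoms so that it has $M$ columns. The signals $f_j$ of (2) have unit norm, and $D^*f_j=Te_j$ is $d$-sparse with $\ell_1$-norm $\sqrt d$. Suppose that $\|U^*f_j\|_1\le n^{1/300}\sqrt d$ for all $j$. Then $X:=V^*=\Gamma^{1/2}U$ belongs to $\mathcal X$.

Apply (15) with an arbitrary member of $\mathcal P$. In the first summand, round the real and imaginary parts of the entries toward zero to multiples of $\eta^3$. This gives

$$TX=B'+Y'+E',\qquad B'\in\mathcal B,\quad|Y'|_\infty\le3\eta^3,\quad\|E'\|_F\le3\lambda\eta\sqrt n .$$

Now take $\Pi:=\Pi_{B'}$ and apply (15) again to write $TX=B+Y+E$. The two decompositions nearly agree. Indeed, $\Delta:=B-B'$ equals $(Y'-Y)+(E'-E)$, so

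$$\|\Delta\|_F^2\le|\Delta|_1|Y'-Y|_\infty+\|\Delta\|_F\|E'-E\|_F\le32\eta^2n+6\lambda\eta\sqrt n\,\|\Delta\|_F .$$

It follows that $\|\Delta\|_F\le C\lambda\eta\sqrt n$.

*Step 3: conclusion.* As $\Pi B'=0$, we have $\Pi TX=\Pi Y+\Pi(\Delta+E)$. With $W$ defined from this $\Pi$, the last estimate in (11) and $\|X\|_F^2\le2n$ give

$$\operatorname{tr}(XX^*W)=\theta^{-1}\|\Pi TX\|_F^2-\|X\|_F^2\le C\lambda\eta n. \tag{16}$$

On the other hand, the frame bounds of $U$ imply $0\preceq XX^*-\Gamma\preceq\delta\Gamma$, and hence $\|XX^*-\Gamma\|_F\le\delta\|\Gamma\|_F$. By (14),

$$\operatorname{tr}(XX^*W)\ge\Phi_\Pi(T)\ge\gamma n/5 .$$

Since $\lambda\eta=o(\gamma)$, this contradicts (16). □

The effect on the guarantee (1) is severe. Without noise, the guarantee for $D$ gives exact recovery of the signal above at level $d$. The same error bound for $U$ remains uninformative up to a level that is larger by a power of $n$.

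**Corollary 6.** *The signal in Theorem 5 satisfies $\sigma_d(D^*f)_1=0$, whereas*

$$\frac{\sigma_s(U^*f)_1}{\sqrt s}\ge\|f\|_2\qquad\text{for all }1\le s\le n^{1/150}d/6 .$$

*Proof.* Since $\|U^*f\|_2\le\sqrt2$, we have $\sigma_s(U^*f)_1\ge n^{1/300}\sqrt d-\sqrt{2s}\ge(\sqrt6-\sqrt2)\sqrt s\ge\sqrt s$. □

## 4 Replacement by Loose Frames

We finish with the upper bounds, which rest on two published results.

- **Marcus–Spielman–Srivastava** [11, Theorem 1.4]. Let $v_i$ be finitely many independent, finitely supported random complex vectors with $\sum_i\mathbb Ev_iv_i^*=I$ and $\mathbb E\|v_i\|_2^2\le\tau$. Then $\|\sum_iv_iv_i^*\|\le(1+\sqrt\tau)^2$ with positive probability.
- **Batson–Spielman–Srivastava** [2, Theorem 3.1], in the complex form of [1, Section 3]. Let $w_l\in\mathbb C^n$ be finitely many vectors, $S=\sum_lw_lw_l^*$, and $\rho>1$. There are weights $s_l\ge0$, at most $\lceil\rho n\rceil$ of them nonzero, such that $S\preceq\sum_ls_lw_lw_l^*\preceq\kappa_\rho^2S$, where $\kappa_\rho:=(\sqrt\rho+1)/(\sqrt\rho-1)$.

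The second result may put large weights on short atoms, so we first merge such atoms. The iteration follows the halving scheme of [14] and [4], with signed sums in place of selections.

**Theorem 7.** *Let $D$ be a tight frame of $\mathbb C^n$, let $M>n$, and put $\rho:=M/n$. With $\kappa:=1+C/(\sqrt\rho-1)$ for a universal $C$, there is $U\in\mathbb C^{n\times M}$ such that $I\preceq UU^*\preceq\kappa^2I$ and*

$$\sigma_s(U^*f)_1\le\kappa\,\sigma_s(D^*f)_1\qquad\text{for all }f\in\mathbb C^n\text{ and all }s\ge0 .$$

*Proof.* Discard the zero atoms. Say that an atom has level $k$ if its squared norm lies in $(2^{-k-1},2^{-k}]$. Consider a system whose frame operator is at most $2I$. Arrange its atoms of level $k\ge1$ in pairs $(a_i,b_i)$, discarding one atom if necessary. Multiply each $b_i$ by a unimodular scalar so that $\operatorname{Re}\langle a_i,b_i\rangle=0$. With independent random signs $\xi_i,\xi_i'$, put

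$$v_i:=2^{-1/2}\big(a_i+\xi_ib_i,\ \xi_i'(a_i-\xi_ib_i)\big)\in\mathbb C^{2n}.$$

Then $\|v_i\|_2^2\le\tau:=2^{1-k}$ and $\sum_i\mathbb Ev_iv_i^*=\frac12(S_0\oplus S_0)\preceq I$, where $S_0:=\sum_i(a_ia_i^*+b_ib_i^*)$. Complete this sum to $I$ with deterministic vectors of squared norm at most $\tau$. The first result above, read on the two diagonal blocks, provides signs with

$$\Big\|\sum_i\xi_i(a_ib_i^*+b_ia_i^*)\Big\|\le2(2\sqrt\tau+\tau).$$

Replace each pair by $a_i+\xi_ib_i$, which has level $k-1$. The whole step changes the frame operator by at most $C_02^{-k/2}$ in norm, with $C_0$ universal, and does not increase its trace.

Choose $k_*\ge1$ with $\sum_{k\ge k_*}C_02^{-k/2}\le1/2$. Given $k_0\ge k_*$, perform the step on all levels $k\ge k_0$, in decreasing order. The frame operator stays below $2I$ throughout. We end with atoms $w_l$, whose frame operator $S$ satisfies

$$\|S-I\|\le\beta:=\sum_{k\ge k_0}C_02^{-k/2}\le\tfrac12,\qquad\text{and}\qquad\|w_l\|_2^2>2^{-k_0}.$$

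There are at most $2^{k_0}n$ of them. They are sums, with unimodular coefficients, of disjoint sets of atoms of $D$.

If $\rho\ge2^{k_*}$, take $k_0=\lfloor\log_2\rho\rfloor$, so that $\beta\le C/\sqrt\rho$, and let $U$ have the atoms $(1-\beta)^{-1/2}w_l$. If $\rho<2^{k_*}$, take $k_0=k_*$ and apply the second result above. From $s_l\|w_l\|_2^2\le\frac32\kappa_\rho^2$ we get $s_l\le C\kappa_\rho^2$. Let $U$ have the nonzero vectors $\sqrt{2s_l}\,w_l$ as atoms. Then $I\preceq UU^*\preceq3\kappa_\rho^2I$, and $\kappa_\rho\le C/(\sqrt\rho-1)$ in this range.

In both cases, after padding with zero atoms, the frame bounds hold and $U^*=\Omega D^*$. Each column of $\Omega$ has at most one nonzero entry, of modulus at most $\kappa$. Such a matrix preserves $s$-sparsity and satisfies $\|\Omega\|_{1\to1}\le\kappa$, which gives the bound on $\sigma_s$. □

*Proof of Theorem 1.* The upper bounds are Theorem 7 with $s=0$, applied with $M=\lceil Cn/\delta^2\rceil$ in (a) and $M=n+r$ in (b). The lower bound in (b) is Theorem 3. For the lower bound in (a), set $\rho:=1/(600\delta^2)\le n^{1/300}$. If $\rho<1$, then $M\ge n>\rho n$. Otherwise, apply Theorem 5 with $\varepsilon=1/2$. Since $N\le3\rho n$, we have $\frac1{10}\sqrt{n/(2N)}\ge\delta$, and so $M>N/2\ge\rho n$. □

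**Remark.** The replacement of Theorem 7 can be used for recovery through the adjustment of [7, Section 4]. Take $M=2n$ and $S:=UU^*$, and measure with $A=GS^{1/2}$, where $G$ is subgaussian. The tight frame $S^{-1/2}U$ gives the signal $S^{1/2}f$ the coefficients $U^*f$. Running hard thresholding pursuit adapted to this frame and multiplying the output by $S^{-1/2}$ therefore yields (1) for $s\le n/3$. The error is still expressed through $D$, although the algorithm handles only $2n$ atoms.
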